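# HIDDEN KEYS UNDER FULL COLLUSION: EXACT COPY THRESHOLDS FOR ZERO-SUM MODEL PUBLICATION VIA ORBIT TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DARC delegates LLM unlearning by publishing $m$ noisy copies of a checkpoint. The perturbations cancel, and each copy is expressed in its own function-preserving coordinates. DARC's privacy analysis reveals the coordinate keys and therefore requires that no coalition hold every copy. We determine what remains private when a coalition holds every copy but the keys stay secret. For an $n\times h$ checkpoint $\theta$ with independent rotation keys, we prove an exact threshold $m_1=\lceil 2n/(h-1)\rceil$, and privacy appears *above* it. With fewer copies, a full-rank checkpoint can be distinguished without error from every inequivalent checkpoint, at every noise level. With at least $m_1$ copies, it is $(\varepsilon,\delta)$-indistinguishable from all checkpoints within a positive radius. Starting a constant factor above the threshold, and for noise $\kappa$ no larger than the weights, this radius is
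$$\frac{\kappa^2}{\|\theta\|_{\rm op}}\sqrt{\frac hm}\,\frac{\varepsilon}{\sqrt{\log(1/\delta)}}$$
up to universal constants. We also derive the exact privacy profile as $m\to\infty$. Finally, no cancelling code improves on the order $\kappa^2$ before a second exact threshold, $m_2=nh-\binom h2+1$, even if its decoding weights are secret.

## 1 INTRODUCTION

A model owner may need outside executors to update a checkpoint that it does not wish to disclose. DARC (Anonymous, 2027) addresses this problem for unlearning with two devices. A zero-sum Gaussian code lets the server cancel the first-order effect of publication noise. A random parameter symmetry, called a *key*, changes the coordinates of each copy.

Only the first device contributes to DARC's privacy theorem. The proof gives the keys to the adversary, after which a weighted average of all $m$ copies is the checkpoint itself. The guarantee therefore ends at $m-1$ copies. Its authors note that hiding the keys could reduce the divergence and claim no bound for that case (their Appendix B.6). The case is a practical one, since in their implementation one process can access every copy (their Appendix J.10).

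With hidden keys, the adversary knows that *some* alignment of the copies averages exactly to the checkpoint. This constraint can refute a wrong candidate with certainty. However, each additional copy enlarges the set of possible alignments. We ask *whether secret keys can protect a checkpoint from a coalition holding all of its shares, and how many shares this takes.*

**Contributions.**

1. **An exact threshold for privacy under full collusion.** With rotation keys, the privacy radius is positive if and only if $m(h-1)\ge 2n$ (Theorem 1). DARC's own key families give radius zero for every $m$. No compact key group gives finite Rényi privacy between inequivalent checkpoints (Proposition 1).
2. **Matching radius bounds and an exact limit.** We determine the radius up to universal constants, jointly in the dimensions, copy count, checkpoint norm, noise and privacy parameters (Theorem 2). For many copies, we compute the limiting Gaussian privacy profile (Theorem 3).
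3. **A second threshold for arbitrary codes.** A radius linear in the noise is compatible with first-order cancellation exactly when the number of copies exceeds the dimension of the orbit space (Theorem 4).

Thus hidden keys give a statistical guarantee that needs no isolation. The guarantee is one order weaker in the noise than the one isolation gives, and that loss is unavoidable at practical copy counts.

## 2 Related Work

**Real-valued sharing and hidden transformations.** The closest result is Theorem 1 of DARC, which treats strict coalitions with revealed keys. Talwar (2022) proves differential secrecy for Gaussian additive shares, also short of full collusion. Lin et al. (2026) combine secret weight transformations with noise for private inference. Nosaka et al. (2026) study collusion against independently rotated noisy matrices, and Kim & Lee (2026) attack permutation-based model hiding. We are not aware of an earlier full-coalition guarantee for exactly cancelling noise under hidden keys.

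**Support and rank obstructions.** Sheffet (2019) proves approximate privacy for additive Wishart noise. One statistic of our transcript is such a release, but our guarantees must cover the whole transcript. Hu et al. (2026) show that noise-free random matrix projections have mutually singular output laws. Cohen et al. (2026) give a rank obstruction for single-server masking over finite fields.

**Orbit recovery.** Estimation from randomly transformed copies with *independent* noise is well studied (Fan et al., 2021). The Gram statistic used in our attacks appears in Pumir et al. (2019). Independent noise gives equivalent laws for every $m$, so the first threshold has no counterpart there. Relating the smoothness of sums of orbits to spanning tangent spaces goes back to Ragozin (1972).

**Proof techniques.** Our transport argument uses the integration by parts of Malliavin calculus (Nualart, 2006) and the determinant identity of Ramer (1974). The random-matrix estimate adapts the moment comparisons of Haagerup & Thorbjørnsen (1999) and Pisier (2012). Related partial transposes are bounded by Montanaro (2013). Conditioning independent samples on their sum is classical (Holst, 1981).

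## 3 Setting and Threat Model

Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The checkpoint is $\theta\in V=\mathbb R^{n\times h}$, with $n\ge h\ge2$. The key group $G$ is $O(h)$ or $SO(h)$, acting on the right. Section 6 puts a whole Transformer in this form.

Fix $m\ge2$, a noise level $\kappa>0$, and copy scales $\alpha_k\in[1,2]$, a range that includes DARC's schedule. Draw independent $z_k\sim\mathcal N(0,\kappa^2I)$ and independent Haar keys $R_k\in G$. With $\bar z$ the average of the $z_k$, the server publishes
$$Y_k=(\theta+\alpha_ke_k)R_k,\qquad e_k=\sqrt{\tfrac m{m-1}}\,(z_k-\bar z).\tag{1}$$
The public weights $w_k=\alpha_k^{-1}/\sum_j\alpha_j^{-1}$ satisfy $\sum_kw_kY_kR_k^\top=\theta$. A public noise profile that varies by row reduces to (1) by rescaling the rows.

**Adversary.** The coalition is computationally unbounded and sees $(Y_1,\dots,Y_m)$, whose law is denoted $P_\theta$. It does not see the keys. We consider one round, and all other executor inputs are public or derived from the views.

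**Privacy radius.** Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged. For $\varepsilon>0$ and $\delta\in(0,1)$, define
$$\Delta(\theta)=\sup\{r\ge0:\ P_\theta\approx_{\varepsilon,\delta}P_{\theta'}\text{ whenever }|\theta'-\theta|\le r\}.$$
This is the largest checkpoint sensitivity that the release tolerates at $\theta$.

Table 1: **Privacy radius under full collusion**, for full-rank $\theta$ as $\kappa\to0$.

| Copy count | Code (1) | Best cancelling code (Section 5.3) |
|---|---|---|
| $m<m_1$ | $0$ | $O(\kappa^2)$ |
| $m_1\le m<m_2$ | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |
| $m\ge m_2$ | $\Theta(\kappa^2)$ | $\Omega(\kappa)$ |

## 4 Invariant Decoding and Orbit Transport

### 4.1 Decoding without keys

A key-invariant function needs no alignment, so the coalition can apply DARC's decoder to it. Whenever $Y_k=x_kR_k$, $\sum_kw_k=1$ and $\sum_kw_kx_k=\theta$,
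$$\sum_kw_kY_kY_k^\top=\theta\theta^\top+\sum_kw_k(x_k-\theta)(x_k-\theta)^\top.\tag{2}$$
The first-order noise cancels for the coalition just as it does for the server. This identity gives our upper bounds on the radius.

### 4.2 Moving the checkpoint without changing the views

Let $\mathfrak g$ be the space of skew-symmetric $h\times h$ matrices. For $x\in V^m$, define $L_x:\mathfrak g^m\to V$ and its adjoint by
$$L_xA=\sum_kx_kA_k,\qquad L_x^*Z=\big(\operatorname{skew}(x_k^\top Z)\big)_{k\le m},\tag{3}$$
where $\operatorname{skew}M=(M-M^\top)/2$. Rotating copy $k$ with velocity $A_k$ is invisible once its key is applied, yet these rotations move the sum of the copies with velocity $L_xA$. If $L_x$ is onto, every small change of checkpoint can be produced in this way. The privacy cost is then the distortion of the noise distribution, which Lemma 3 bounds.

## 5 Privacy of the Complete Coalition

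### 5.1 The first threshold

We begin with two obstructions that hold for general keys.

**Proposition 1 (Obstructions for compact key groups).** *Let $\mathcal G\subset O(d)$ be a compact group. Let $P_\theta$ be the law of the views $T_k(\theta+\alpha_ke_k)$, for any positive-definite noise profile and any key distribution on $\mathcal G^m$.*

*(a) If $\theta'\notin\mathcal G\theta$ and $|\theta'|\ge|\theta|$, then the Rényi divergence $D_\lambda(P_\theta\|P_{\theta'})$ is infinite for every $\lambda\ge1$.*

*(b) Suppose $\mathcal G$ acts on an invariant subspace $W$ through a group $\mathcal G_W$ with $m\dim\mathcal G_W<\dim W$. Then, for every $\theta$, the laws $P_\theta$ and $P_{\theta'}$ are mutually singular for almost every $\theta'$.*

Part (a) shows that a full-coalition guarantee needs $\delta>0$. Both of DARC's key families act on the feed-forward weights through a finite group, so part (b) gives them radius zero for every $m$. For the action in Section 3, the dimension count in (b) turns out to be the only obstruction to a positive radius.

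**Theorem 1 (Exact copy threshold).** *Let $\theta$ have rank $h$, and put $m_1=\lceil 2n/(h-1)\rceil$.*

*(a) If $m<m_1$, then $P_\theta$ and $P_{\theta'}$ are mutually singular for every $\theta'\notin\theta G$ and every $\kappa>0$.*

*(b) If $m\ge m_1$, then $\Delta(\theta)>0$ for every $\kappa>0$. Moreover, $\Delta(\theta)=\Theta(\kappa^2)$ as $\kappa\to0$ with all other parameters fixed.*

Publishing more copies can therefore create privacy. This is consistent with data processing, because a complete short code is not a subset of a complete longer one.

### 5.2 The radius and its Gaussian limit

**Theorem 2 (Matching radius bounds).** *There are universal constants $c,C>0$ with the following property. Let $0<\varepsilon\le1$ and $3e^{-n}\le\delta\le\varepsilon^2/64$, and put*
$$\beta=\kappa^2\sqrt{\frac hm}\,\frac{\varepsilon}{\sqrt{\log(1/\delta)}}.$$

*(a) If $m\ge m_1$ and $P_\theta\approx_{\varepsilon,\delta}P_{\theta'}$, then $|\theta'\theta'^\top-\theta\theta^\top|\le160\beta$.*

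*(b) If $Cn/h\le m\le e^n$ and $|\theta'-\theta|\le c\beta/(\|\theta\|+\kappa\sqrt n)$, then $P_\theta\approx_{\varepsilon,\delta}P_{\theta'}$.*

*Consequently, for $Cn/h\le m\le e^n$ and $\|\theta\|\ge\kappa\sqrt n$,*
$$\frac{c\,\beta}{2\|\theta\|}\le\Delta(\theta)\le\frac{80\,\beta}{\|\theta\|}.\tag{4}$$

No assumption on rank or conditioning is needed. The last hypothesis holds whenever $\kappa$ is at most the root-mean-square entry of $\theta$, since $\|\theta\|^2\ge|\theta|^2/h$. Part (b) gives ordinary $(\varepsilon,\delta)$-differential privacy on any set of checkpoints of bounded norm. In the worst direction, no alignment attack improves on the statistic (2) by more than a constant factor.

For many copies, we can identify the exact constant in every direction. Let $X\sim\mathcal N(\theta,\kappa^2I)$, let $R$ be an independent Haar key, and define the operator
$$\Psi=\mathbb E\operatorname{Cov}(X\mid XR)$$
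on $V$. It is the error covariance of the best estimate of one unrotated view when $\theta$ is known.

**Theorem 3 (Exact limiting profile).** *Fix $\theta,D\in V$ and $\kappa>0$, and let every $\alpha_k=1$. Then $\Psi\succ0$, and for every $\varepsilon\ge0$,*
$$\lim_{m\to\infty}\sup_E\big[P_{\theta+D/\sqrt m}(E)-e^\varepsilon P_\theta(E)\big]=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big),$$
*where $\Phi$ is the standard normal CDF and*
$$\mu^2=\big\langle D,(\Psi^{-1}-\kappa^{-2}I)D\big\rangle.\tag{5}$$
*The limit is read as zero when $\mu=0$. It is unchanged when the two laws are exchanged.*

With independent noise, the missing-information identity gives Fisher information $\kappa^{-2}I-\kappa^{-4}\Psi$ per view (Louis, 1982). Equation (5) shows that the zero-sum constraint multiplies this information by exactly $\kappa^2\Psi^{-1}$. Revealed keys correspond formally to $\Psi=0$, which recovers DARC's infinite divergence.

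### 5.3 The second threshold

The attack (2) uses the public weights, so one might try to defeat it by hiding them. A *cancelling code* assigns to each $\theta$ and $\kappa\in(0,1]$ a random tuple $(x_k,w_k,R_k)_{k\le m}$ such that
$$\sum_kw_k=1,\qquad\sum_kw_kx_k=\theta,\qquad\mathbb E\sum_k|w_k|\,|x_k-\theta|^2\le K_0\kappa^2,\tag{6}$$
with $K_0$ independent of $\theta$ and $\kappa$. It publishes only $Y_k=x_kR_k$. The noise may be non-Gaussian, and the weights may be signed, random and secret. The first two conditions give first-order cancellation, and the third bounds the curvature envelope of DARC's Theorem 2. Code (1) is an example.

**Theorem 4 (Copies needed for a linear radius).** *Let $m_2=nh-\binom h2+1$.*

*(a) If $m<m_2$, every cancelling code has $\Delta(\theta)=O(\kappa^2)$ as $\kappa\to0$, at every full-rank $\theta$.*

*(b) If $m\ge m_2$, some cancelling code with independent Haar keys publishes a post-processing of one $\mathcal N(\theta,\kappa^2I)$ sample. Its radius is $\Omega(\kappa)$.*

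Under isolation, DARC protects a radius $\Delta$ with a curvature envelope of order $\Delta^2$. Under full collusion, an envelope of order $\Delta$ is necessary until $m$ reaches $m_2$.

## 6 Transformer Instantiation

Once normalization gains are folded into adjacent matrices, rotating the residual stream preserves the function of an RMSNorm Transformer (Ashkboos et al., 2024). Stack all weight matrices with the residual dimension as their columns. This gives the action of Section 3, with $h$ the model width. By DARC's Theorem 3, such keys are exactly compatible with SGD and momentum in the folded parameterization. They are generally not compatible with Adam.

For Llama-3.2-1B with the embedding and head untied, $h=2048$ and $n=731{,}648$. The thresholds are $m_1=715$ and $m_2\approx1.5\times10^9$.

The protection is small at low noise. If $\kappa$ is 1% of the root-mean-square weight, Theorem 2(a) bounds the radius by $0.0016\,\kappa\varepsilon/\sqrt{\log(1/\delta)}$ for every $m\ge715$. This is several hundred times smaller than the radius of one isolated view. These figures are analytical, and we report no experiments.

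## 7 Conclusion

Secret rotation keys protect a complete zero-sum publication exactly when they have, in total, at least as many degrees of freedom as the checkpoint. The protection comes from alignment error and is quadratic in the noise. Linear protection becomes possible only when the copies outnumber the checkpoint's degrees of freedom modulo symmetry. Between these thresholds, hidden keys give a quantifiable fallback when isolation fails, but they do not match the guarantee that isolation provides.

## REFERENCES

Anonymous. DARC: Denoised authorized reparameterized coding for LLM unlearning via first-order noise cancellation. Under review at ICLR, 2027.

S. Ashkboos, M. Croci, M. Gennari do Nascimento, T. Hoefler, and J. Hensman. SliceGPT: Compress large language models by deleting rows and columns. *ICLR*, 2024.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

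J. Cahill, J. Iverson, D. Mixon, and D. Packer. Group-invariant max filtering. Preprint, 2022.

A. Cohen, R. D'Oliveira, and A. Sprintson. Low-rank masking for single-server matrix multiplication. arXiv:2609.18876, 2026.

Z. Fan, R. Lederman, Y. Sun, T. Wang, and S. Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. arXiv:2107.01305, 2021.

U. Haagerup and S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Documenta Mathematica*, 1999.

L. Holst. Some conditional limit theorems in exponential families. *Annals of Probability*, 1981.

Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

J. Kim and H. T. Lee. Shuffling is not enough: Breaking permutation-based model confidentiality in hybrid FHE inference. arXiv:2609.12911, 2026.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

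Y. Lin et al. Towards privacy-preserving LLM inference via covariant obfuscation. arXiv:2603.01499, 2026.

T. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B*, 1982.

A. Montanaro. Weak multiplicativity for random quantum channels. *Communications in Mathematical Physics*, 2013.

K. Nosaka, Y. Suetake, Y. Takano, Y. Okada, and A. Yoshise. Geometric data perturbation with noisy-anchor alignment for privacy-preserving collaborative learning. arXiv:2608.18749, 2026.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 2012.

T. Pumir, A. Singer, and N. Boumal. The generalized orthogonal Procrustes problem in the high noise regime. arXiv:1907.01145, 2019.

D. Ragozin. Central measures on compact simple Lie groups. *Journal of Functional Analysis*, 1972.

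R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.

O. Sheffet. Old techniques in differentially private linear regression. *ALT*, 2019.

K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618, 2022.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix Roadmap and Claim Scope

Appendix B proves the singularity statements, and Appendix C develops orbit transport. Appendices D, E and F prove Theorems 2, 3 and 4.

All results concern one round in exact arithmetic. The error-free tests of Theorem 1(a) are not claimed to be efficient. We have not evaluated the constants in Theorem 2(b), and we do not claim that Theorem 2 is tight when $\|\theta\|<\kappa\sqrt n$. Applying further independent keys is post-processing and preserves our lower bounds on $\Delta$. The upper bounds are proved for the group of Section 3.

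We use the following standard facts.

* **Semialgebraic sets** (Bochnak et al., 1998). If a semialgebraic set of dimension $N+e$ is projected to $\mathbb R^N$, almost every fibre has dimension at most $e$, and is empty if $e<0$. A semialgebraic set of positive measure has interior. Semialgebraic surjections have semialgebraic sections. A semialgebraic map on an open set is $C^1$ on a dense open subset.
* **Gaussian matrices** (Vershynin, 2018). A standard Gaussian $n\times N$ matrix $X$ has $\mathbb E\|X\|\le\sqrt n+\sqrt N$. For $N\ge n$, it has $\mathbb E\|XX^\top-NI\|\le C\sqrt{Nn}$. A 1-Lipschitz function of $X$ deviates by $t$ from its mean or median, in a given direction, with probability at most $e^{-t^2/2}$.
* **Quadratic forms** (Laurent & Massart, 2000, Lemma 1). For symmetric $M$ and standard Gaussian $g$,
$$\Pr\big(g^\top Mg-\operatorname{tr}M>2|M|\sqrt t+2\|M\|t\big)\le e^{-t}.\tag{7}$$
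Their proof covers indefinite $M$, because $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$ for $|x|<\frac12$.

## B Singular Transcripts

### B.1 General key groups

*Proof of Proposition 1.* (a) Let $f(y)=\max_{T\in\mathcal G}\langle Ty,\theta'\rangle$, the max filter of Cahill et al. (2022). It is convex, continuous and invariant. Under $\theta'$, Jensen's inequality gives $\sum_kw_kf(Y_k)\ge f(\theta')=|\theta'|^2$ surely.

The hypotheses and the equality case of Cauchy–Schwarz give $f(\theta)<|\theta'|^2$. The noise is arbitrarily small with positive probability. Hence $\{\sum_kw_kf(Y_k)<|\theta'|^2\}$ has positive probability under $\theta$ and zero probability under $\theta'$.

(b) Let a superscript $W$ denote projection onto $W$, and put $\mathcal C(y)=\{\sum_kw_kT_ky_k^W:T_k\in\mathcal G_W\}$. This is a smooth image of a manifold of dimension less than $\dim W$, so it is null in $W$. The event $E_{\theta'}=\{\theta'^W\in\mathcal C(Y)\}$ has probability one under $\theta'$. By Fubini's theorem, $\int P_\theta(E_{\theta'})\,d\theta'=0$. □

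### B.2 The generic kernel

For a nonzero $w\in\mathbb R^m$, write $\mathcal A_{w,\theta}=\{x\in V^m:\sum_kw_kx_k=\theta\}$.

**Lemma 1.** *Let $\theta$ have rank $h$. For almost every $x\in\mathcal A_{w,\theta}$, the kernel of $L_x^*$ is zero if $m\ge m_1$, and contains a matrix of rank $h$ if $m<m_1$.*

*Proof.* First let $x$ range over all of $V^m$. Put $\gamma=n-m(h-1)/2$, so that $m\ge m_1$ exactly when $\gamma\le0$.

Fix $Z$ of rank $r\ge1$. As $y$ ranges over $V$, the product $y^\top Z$ ranges over all matrices vanishing on $\ker Z$. Their skew parts are exactly the skew forms vanishing on $\ker Z\times\ker Z$. Thus $L_x^*Z=0$ imposes $m[\binom h2-\binom{h-r}2]$ independent linear conditions on $x$.

Matrices of rank $r$ form a manifold of dimension $r(n+h-r)$. For almost every $x$, the rank-$r$ part of $\ker L_x^*$ therefore has dimension at most
$$r(n+h-r)-\frac{mr(2h-r-1)}2=r\Big[\gamma-\frac{(m-2)(h-r)}2\Big]\le r\gamma.$$
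If $\gamma\le0$, this part is empty, since it is closed under nonzero scaling. If $\gamma>0$, then $\dim\ker L_x^*\ge nh-m\binom h2=h\gamma$, so matrices of rank below $h$ cannot fill the kernel.

It remains to restrict to $\mathcal A_{w,\theta}$. For $S\in GL(n)$, we have $\ker L_{Sx}^*=S^{-\top}\ker L_x^*$, so the exceptional set is $GL(n)$-invariant. By Fubini's theorem, it is null in $\mathcal A_{w,\theta}$ for almost every $\theta$. Since $GL(n)$ is transitive on matrices of rank $h$, the same holds for all of them. □

### B.3 Proof of Theorem 1(a)

Take $w$ to be DARC's weights. Let $\mathcal A^\circ$ consist of those $x\in\mathcal A_{w,\theta}$ for which $\ker L_x^*$ contains a matrix of rank $h$. Put $\mathcal S=\{(x_kR_k)_k:x\in\mathcal A^\circ,\ R\in G^m\}$. This set is semialgebraic and $G^m$-invariant. The unrotated copies have a density on $\mathcal A_{w,\theta}$, so $P_\theta(\mathcal S)=1$ by Lemma 1.

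Suppose $P_{\theta'}(\mathcal S)>0$. Then $\mathcal S\cap\mathcal A_{w,\theta'}$ has relative interior. On some nonempty open subset of it, we can choose $C^1$ maps $R_k(x')\in G$ with $x=(x_k'R_k(x'))_k\in\mathcal A^\circ$. Fix such an $x'$ and a matrix $Z\in\ker L_x^*$ of rank $h$.

Differentiate $\sum_kw_kx_k'R_k(x')=\theta$ in any direction $\zeta$ with $\sum_kw_k\zeta_k=0$. This gives
$$\sum_kw_k\zeta_kR_k+\sum_kw_kx_kA_k=0,\qquad A_k=R_k^\top\dot R_k\in\mathfrak g.$$
Each $x_k^\top Z$ is symmetric, so pairing with $Z$ removes the second sum. Hence $\sum_kw_k\langle ZR_k^\top,\zeta_k\rangle=0$ for all such $\zeta$, which forces $ZR_k^\top$ to be independent of $k$. Since $Z$ is injective, all $R_k$ are equal. Then $\theta=\theta'R_1$, contrary to the hypothesis. □

## C Orbit Transport

### C.1 A divergence estimate

Let $\xi$ be standard Gaussian on a Euclidean space. For a Lipschitz vector field $v$ with Jacobian $J_v$, put $\nabla^*v=\langle v,\xi\rangle-\operatorname{tr}J_v$.

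**Lemma 2.** *If $|v|\le a$, $|J_v|\le a$ and $\|J_v\|\le b$ almost everywhere, then $\|\nabla^*v\|_{L^p}\le C(a\sqrt p+bp)$ for $p\ge2$.*

*Proof.* For $|\lambda|\le1/(2b)$, the map $\xi\mapsto\xi-\lambda v(\xi)$ is a bi-Lipschitz bijection. Changing variables gives
$$1=\mathbb E\Big[\det(I-\lambda J_v)\exp\big(\lambda\langle v,\xi\rangle-\tfrac12\lambda^2|v|^2\big)\Big].$$
For $\|M\|\le\frac12$, the power series of the logarithm gives $\log\det(I-M)\ge-\operatorname{tr}M-|M|^2$. Therefore $\mathbb Ee^{\lambda\nabla^*v}\le e^{3\lambda^2a^2/2}$ in this range of $\lambda$. Integrating the resulting Chernoff bound proves the claim. □

### C.2 The transport bound

Put $\sigma=\kappa\sqrt{m/(m-1)}$, $\vartheta=\theta/\sigma$ and $a_k=1/\alpha_k$. Dividing view $k$ by $\sigma\alpha_k$ puts it in the form $x_kR_k$, where
$$x_k=a_k\vartheta+\xi_k,$$
and $\xi$ is standard Gaussian on $H=\{\xi\in V^m:\sum_k\xi_k=0\}$. Define
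$$\ell(x)=\min_{|Z|=1}|L_x^*Z|,\qquad b(x)=\max_k\|x_k\|.$$
Both functions are 1-Lipschitz, and $\ell\le\sqrt m\,b$. Mixing the copies by an orthogonal $m\times m$ matrix leaves $\ell$ unchanged. Scaling down or deleting a copy cannot increase $\ell$.

**Lemma 3 (Orbit transport).** *Let $\ell_0,B>0$, $p\ge2$, $0<\varepsilon\le1$ and $D\in V$. Put*
$$\eta=\Pr\big(\ell(x)<\ell_0\text{ or }b(x)>B\big),\qquad r=\min(\ell_0,B),$$
$$\Lambda=1+\frac{\sqrt n}B+\frac{\sqrt{n+mh}}{\ell_0},\qquad\mu_0=\frac{mB|D|}{\ell_0}.$$
*If $\mu_0(\Lambda\sqrt p+p/r)\le c\varepsilon$ for a sufficiently small universal $c$, then the transcripts at $\vartheta$ and $\vartheta+D$ are $(\varepsilon,e^{-p}+\eta)$-indistinguishable.*

*Proof.* We may assume $\eta<1$. Then $\ell_0\le\sqrt mB$, so $\sqrt m|D|\le\mu_0\le r/4$.

**Cutoff.** Let $\chi:H\to[0,1]$ be a product of piecewise linear functions of $\ell(x)$ and $b(x)$. Choose it to equal one when $\ell\ge\ell_0$ and $b\le B$, and to vanish when $\ell\le\ell_0/2$ or $b\ge2B$. It has compact support and is $3/r$-Lipschitz.

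For $t\in[0,1]$, put $x_k^t=x_k+ta_kD$. On the support of $\chi$, we have $\ell(x^t)\ge\ell_0/4$ and $b(x^t)\le3B$.

**The vector field.** On that support, write $L=L_{x^t}$ and $L^+=L^*(LL^*)^{-1}$. Define
$$Z=(LL^*)^{-1}\Big(\sum_ka_k\Big)D,\qquad A=L^*Z,\qquad u_k=a_kD-x_k^tA_k.$$
Then $\sum_ku_k=0$, so $u$ takes values in $H$. Also
$$\|L^+\|\le4/\ell_0,\qquad|A|\le4\mu_0/B,\qquad|Z|\le4|A|/\ell_0,\qquad|u|\le13\mu_0.$$

Differentiate in a direction $\zeta\in H$. Since $LA$ is constant and $A=L^*Z$,
$$\dot u_k=-\zeta_kA_k-x_k^t\dot A_k,\qquad\dot A=-L^+L_\zeta A+(I-L^+L)L_\zeta^*Z.$$
The maps $\zeta\mapsto(\zeta_kA_k)_k$ and $\zeta\mapsto L_\zeta A$ have operator norm at most $|A|$ and Frobenius norm at most $\sqrt n|A|$. For $\zeta\mapsto L_\zeta^*Z$, the corresponding bounds are $|Z|$ and $\sqrt{mh}|Z|$. Since $I-L^+L$ is an orthogonal projection,
$$\|J_u\|\le C\mu_0/r,\qquad|J_u|\le C\mu_0\Lambda.$$
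The same bounds hold for $v=\chi u$, extended by zero, because $1/r\le\Lambda$. By Lemma 2, the variable $\Xi=\nabla^*v-(p-1)\langle\nabla\chi,u\rangle$ satisfies
$$\|\Xi\|_{L^p}\le C\mu_0(\Lambda\sqrt p+p/r)\le\varepsilon/(2e).\tag{8}$$

**Integration by parts.** Let $\psi:V^m\to[0,1]$ be smooth with compact support. Put $f(y)=\mathbb E_R\,\psi((y_kR_k)_k)$ and $F(t)=\mathbb E[f(x^t)\chi^p]$. The function $f$ is invariant under rotating each copy, so its derivative along $(x_k^tA_k)_k$ vanishes. Gaussian integration by parts on $H$ gives
$$F'(t)=\mathbb E\big[\chi^p\langle\nabla f(x^t),u\rangle\big]=\mathbb E\big[f(x^t)\,\nabla^*(\chi^{p-1}v)\big]=\mathbb E\big[f(x^t)\chi^{p-1}\Xi\big].$$
Hölder's inequality and $0\le f\le1$ give $|F'|\le F^{1-1/p}\|\Xi\|_{L^p}$. With (8), this yields
$$|F(1)^{1/p}-F(0)^{1/p}|\le\varepsilon/(2ep).$$
If $F(0)^{1/p}\ge1/(2e)$, then $F(1)\le(1+\varepsilon/p)^pF(0)\le e^\varepsilon F(0)$. Otherwise $F(1)\le e^{-p}$. Removing the cutoff costs at most $\eta$, so
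$$\mathbb Ef(x^1)\le e^\varepsilon\,\mathbb Ef(x^0)+e^{-p}+\eta.$$
The same argument applies with the endpoints exchanged. The functions $\psi$ approximate any Borel indicator in $L^1$ of the sum of the two transcript laws, which completes the proof. □

### C.3 Proof of Theorem 1(b)

For the lower bounds, we may assume $\varepsilon\le1$. Fix $p\ge2$ with $e^{-p}\le\delta/2$. Lemma 1 with $w=(1,\dots,1)$ gives $\ell(x)>0$ almost surely. Choosing $\ell_0$ and $B$ with $\eta\le\delta/2$ in Lemma 3 shows that $\Delta(\theta)>0$.

For uniformity as $\kappa\to0$, mix the copies by an orthogonal matrix with first row $a/|a|$. The result is $(|a|\theta/\sigma+\tilde\xi_1,\tilde\xi_2,\dots,\tilde\xi_m)$. The Gaussian vector $(\tilde\xi_2,\dots,\tilde\xi_m)$ is nondegenerate because $\sum_ka_k\ne0$. For $\sigma\le1$, multiplying the first copy by $\sigma$ gives
$$\ell(x)\ge\ell(|a|\theta,\tilde\xi_2,\dots,\tilde\xi_m)-\sigma|\tilde\xi_1|.$$
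The first term does not depend on $\sigma$. It is almost surely positive by Lemma 1 with $w=(1,0,\dots,0)$. For small $\sigma$, we can therefore keep $\ell_0$ fixed and take $B$ to be a constant multiple of $1/\sigma$. Then $\Lambda$ and $1/r$ stay bounded. With $D=(\theta'-\theta)/\sigma$, we have $\mu_0=O(|\theta'-\theta|/\sigma^2)$, so $\Delta(\theta)=\Omega(\kappa^2)$.

For the upper bound, let $u,v$ be top left and right singular vectors of $\theta$, and take $\theta'=\theta+suv^\top$ with $s>0$. By (2), the statistic $\sum_kw_k|Y_k^\top u|^2$ equals $\|\theta\|^2+\kappa^2X$ under $\theta$ and $(\|\theta\|+s)^2+\kappa^2X$ under $\theta'$. Here $X\ge0$ has a law that does not depend on $\kappa$. Choose $t$ with $\Pr(X\le t)>\delta$. If $2s\|\theta\|>t\kappa^2$, the statistic is at most $\|\theta\|^2+t\kappa^2$ with probability greater than $\delta$ under $\theta$, and never under $\theta'$. Hence $\Delta(\theta)\le t\kappa^2/(2\|\theta\|)$. □

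## D Dimension-Uniform Radius Bounds

### D.1 The smallest singular value of the transport operator

**Lemma 4.** *Let $g_1,\dots,g_N\in V$ be independent standard Gaussian matrices. If $Nh\ge Cn$, then $\Pr(\ell(g)<\sqrt{Nh}/6)\le e^{-Nh/72}$.*

*Proof.* Put $W=\sum_jg_jg_j^\top$ and $\Gamma_{g,g'}Z=\sum_jg_jZ^\top g_j'$. Then
$$2L_gL_g^*Z=WZ-\Gamma_{g,g}Z,\qquad\mathbb EW=NhI,\qquad\mathbb E\Gamma_{g,g}=NI.$$
Let $g'$ be an independent copy of $g$. Jensen's inequality and the substitution $(g\pm g')/\sqrt2$ give
$$\mathbb E\|\Gamma_{g,g}-NI\|\le\mathbb E\|\Gamma_{g,g}-\Gamma_{g',g'}\|\le2\,\mathbb E\|K\|,\qquad K=\sum_jg_j\otimes g_j'^\top.$$
We show that $\mathbb E\|K\|\le C\sqrt{Nnh}$.

For pairings $\pi,\pi'$ of $\{1,\dots,2p\}$, let $\#(\pi,\pi')$ count the components of their union. The function $p-\#(\pi,\pi')$ is a metric, being half the transposition distance between the two involutions. Let $\rho=(2\,3)(4\,5)\cdots(2p\ 1)$ and $\rho'=(1\,2)(3\,4)\cdots$, which are at distance $p-1$. For all positive integers $n,h,N$, Wick's formula gives
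$$\mathbb E\operatorname{tr}(KK^\top)^p=\sum_{\pi,\pi'}n^{\#(\pi,\rho)+\#(\pi',\rho')}\,h^{\#(\pi,\rho')+\#(\pi',\rho)}\,N^{\#(\pi,\pi')}.\tag{9}$$
By the triangle inequality, both of the following numbers are nonnegative:
$$t_1=2p+1-\#(\rho,\pi)-\#(\pi,\pi')-\#(\pi',\rho'),$$
$$t_2=2p+2-\#(\rho,\pi)-\#(\pi,\rho')-\#(\rho,\pi')-\#(\pi',\rho').$$
Put $\nu=n/h\in[1,N]$. Since $\#(\pi,\pi')\le p$, a summand of (9) equals
$$\nu^{2p+1-t_1}(N/\nu)^{\#(\pi,\pi')}h^{2p+2-t_2}\le nh\,(Nnh)^p\,\nu^{-t_1}h^{-t_2}.$$
Now choose $p=\max(h,\lfloor\nu\rfloor)$, so that $\nu^{-t_1}h^{-t_2}\le p^{-t_1}+p^{-t_2}$.

To sum these terms, let $X,X'$ be independent standard Gaussian $p\times p$ matrices. Apply (9) with $(n,h,N)=(p,1,p)$, where $K=XX'^\top$, and with $(p,p,1)$, where $K=X\otimes X'^\top$. The summands are $p^{2p+1-t_1}$ and $p^{2p+2-t_2}$, respectively. Bounding each trace by the dimension times the norm gives
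$$\sum_{\pi,\pi'}p^{-t_i}\le p^{-2p}\big(\mathbb E\|X\|^{2p}\big)^2\le C^p,\qquad i=1,2.$$
For the original $K$, we obtain $\mathbb E\|K\|^{2p}\le2nh(CNnh)^p$. Since $nh\le p^2(p+1)$, taking roots proves the claimed bound.

Together with the bound on $W$ from Appendix A, this gives
$$\mathbb E\|2L_gL_g^*-N(h-1)I\|\le C\sqrt{Nnh}.$$
When $Nh/n$ is large enough, Markov's inequality shows that $\ell(g)\ge\sqrt{Nh}/3$ with probability at least $1/2$. Concentration about the median finishes the proof. □

### D.2 Proof of Theorem 2

**Part (b).** Take $N=m-2$ orthonormal vectors in $\mathbb R^m$ that are orthogonal to both $a$ and $(1,\dots,1)$. The corresponding combinations $g_j$ of the copies $x_k$ are independent standard Gaussian matrices, and $\ell(x)\ge\ell(g)$. Apply Lemma 3 with
$$\ell_0=\sqrt{Nh}/6,\qquad B=\|\vartheta\|+4\sqrt n,\qquad p=\log(3/\delta).$$
Lemma 4 and a union bound give $\eta\le e^{-Nh/72}+me^{-2n}\le2e^{-n}$. Hence $\eta+e^{-p}\le\delta$. Moreover, $\Lambda\le C$ and $r\ge\sqrt n\ge\sqrt p$. For $D=(\theta'-\theta)/\sigma$,
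$$\mu_0\le C\sqrt{\frac mh}\,\frac{(\|\theta\|+\kappa\sqrt n)\,|\theta'-\theta|}{\kappa^2}.$$
The hypothesis of Lemma 3 follows.

**Part (a).** Write $\theta'\theta'^\top-\theta\theta^\top=\omega M$ with $|M|=1$ and $\omega>0$. Pair (2) with $M$ and subtract $\langle M,\theta\theta^\top\rangle$. The resulting statistic is $X$ under $\theta$ and $X+\omega$ under $\theta'$, where
$$X=\sigma^2\sum_kw_k\alpha_k^2\operatorname{tr}(\xi_k^\top M\xi_k).$$
We have $\sigma^2w_k\alpha_k^2\le8\kappa^2/m$. The matrix of this quadratic form therefore has Frobenius norm at most $s=8\kappa^2\sqrt{h/m}$ and operator norm at most $s/\sqrt{mh}$.

Put $t=\log(1/\delta)$, so that $4\le t\le n\le mh$. Let $T(y)=\Pr(X-\mathbb EX>y)$. Chebyshev's inequality gives $T(-2s)\ge\frac12$, and (7) gives $T(4s\sqrt t)\le\delta$.

Indistinguishability implies $T(y+\omega)\ge e^{-\varepsilon}(T(y)-\delta)$ for every $y$. Iterate this $j=\lfloor t/(2\varepsilon)\rfloor\ge t/(4\varepsilon)$ times:
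$$T(-2s+j\omega)\ge\frac{e^{-j\varepsilon}}2-\frac\delta\varepsilon\ge\frac{\sqrt\delta}2-\frac{\sqrt\delta}8>\delta.$$
Thus $j\omega\le2s+4s\sqrt t\le5s\sqrt t$, and $\omega\le20s\varepsilon/\sqrt t=160\beta$.

Finally, increasing the top singular value of $\theta$ by $y>0$ moves $\theta$ by $y$ and moves $\theta\theta^\top$ by at least $2y\|\theta\|$. Together with part (b), this proves (4). □

## E The Many-Copy Limit

*Proof of Theorem 3.* Given $XR=y$, the matrix $X$ has a positive density on the orbit $yG$. If $\langle Z,\Psi Z\rangle=0$, then $\langle Z,yR\rangle$ is constant in $R$ for almost every $y$. Its Haar average is zero, so $\langle Z,y\rangle=0$ almost everywhere and $Z=0$. Hence $\Psi\succ0$.

Work in units of $\kappa$, with $\vartheta=\theta/\kappa$ and $\Psi_0=\Psi/\kappa^2$. Let $Q_D$ be the law of $((\vartheta+D/\sqrt m+\xi_k)R_k)_k$. Write $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density on $V$. All estimates below are uniform for bounded $D$, and constants may depend on $n,h,\vartheta$.

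**Conditioning.** Draw independent $X_k\sim\mathcal N(\vartheta,I)$, and let $Y=(X_kR_k)_k$ have law $\mathbb Q$. The sum $S=m^{-1/2}\sum_k(X_k-\vartheta)$ is standard Gaussian and independent of the residuals $X_k-\bar X$. The conditional law of $Y$ given $S=D$ is therefore $Q_D$.

**Continuity in the conditioning value.** Apply Lemma 3 at $\vartheta+D/\sqrt m$, with displacement $(D'-D)/\sqrt m$, $\ell_0=\sqrt{(m-2)h}/6$ and $B=p=\log m$. As in Appendix D.2, $\eta\to0$ and $\Lambda=O(1)$. Also $\mu_0=O(|D'-D|\log m)$. It follows that $\|Q_D-Q_{D'}\|_{\rm TV}\to0$ uniformly for $|D'-D|\le(\log m)^{-2}$.

Put $\tau=(\log m)^{-3}$. Then the measure
$$M_D=\int\phi_{\tau^2I}(D-D')\,\phi_I(D')\,Q_{D'}\,dD'$$
is within $o(1)$ of $\phi_I(D)Q_D$ in total variation. Its density with respect to $\mathbb Q$ is $\mathbb E[\phi_{\tau^2I}(D-S)\mid Y]$.

**Gaussian replacement.** Put
$$U=m^{-1/2}\sum_k\big(\mathbb E[X_k\mid Y_k]-\vartheta\big),\qquad\Psi_m=m^{-1}\sum_k\operatorname{Cov}(X_k\mid Y_k).$$
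Given $Y$, the difference $S-U$ is a normalized sum of independent centered vectors. Replace them one at a time by Gaussians with the same covariances, as in Lindeberg's method. The third derivatives of $\phi_{\tau^2I}$ are $O(\tau^{-nh-3})$, so
$$\mathbb E\Big|\mathbb E[\phi_{\tau^2I}(D-S)\mid Y]-\phi_{\Psi_m+\tau^2I}(D-U)\Big|=O(\tau^{-nh-3}m^{-1/2})=o(1).$$
By Chebyshev's inequality, $\|\Psi_m-\Psi_0\|\le m^{-1/4}$ outside an event of probability $O(m^{-1/2})$. On that exceptional event, the Gaussian densities involved are $O(\tau^{-nh})$. Since $\Psi_0\succ0$, replacing $\Psi_m+\tau^2I$ by $\Psi_0$ costs $o(1)$ in $L^1(\mathbb Q)$. We conclude that
$$\|Q_D-f_D(U)\,\mathbb Q\|_{\rm TV}\to0,\qquad f_D(u)=\frac{\phi_{\Psi_0}(D-u)}{\phi_I(D)}.$$

**The limit.** By the central limit theorem, $U$ converges in law to $U_\infty\sim\mathcal N(0,I-\Psi_0)$. The functions $f_D$ are bounded and continuous, and they depend continuously on $D$ in the supremum norm. Whenever $D_m\to D$ and $D_m'\to D'$, it follows that
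$$\sup_E\big[Q_{D_m}(E)-e^\varepsilon Q_{D_m'}(E)\big]\to\mathbb E\big(f_D(U_\infty)-e^\varepsilon f_{D'}(U_\infty)\big)_+.$$
Weighting the law of $U_\infty$ by $f_D$ amounts to conditioning on $U_\infty+W=D$, for an independent $W\sim\mathcal N(0,\Psi_0)$. The resulting law is
$$\mathcal N\big((I-\Psi_0)D,\ (I-\Psi_0)\Psi_0\big).$$
Two such laws have squared Mahalanobis separation $\langle D-D',(\Psi_0^{-1}-I)(D-D')\rangle$. Their likelihood-ratio test gives the Gaussian profile in the theorem.

Finally, $1/\sigma=1/\kappa+O(1/m)$. After division by $\sigma$, the two transcripts in the theorem have laws $Q_{D_m}$ and $Q_{D_m'}$ with $D_m\to D/\kappa$ and $D_m'\to0$. This gives (5). □

## F Arbitrary Cancelling Codes

*Proof of Theorem 4.* Put $q=m_2-1$.

(a) Since $\theta$ has rank $h$, the map $D\mapsto D\theta^\top+\theta D^\top$ has kernel $\theta\mathfrak g$. Let $\mathcal W$ be the orthogonal complement of this kernel, which has dimension $q$. Choose a linear map $\Pi$ from symmetric $n\times n$ matrices to $\mathcal W$ with $\Pi(D\theta^\top+\theta D^\top)=D$ for all $D\in\mathcal W$.

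The coalition can compute the affine hull $\mathcal H(Y)$ of the points $\Pi(Y_kY_k^\top-\theta\theta^\top)$ without knowing the weights. Its dimension is at most $m-1<q$.

Let $0<r<\Delta(\theta)$, and take $D\in\mathcal W$ with $|D|\le r$. Under $\theta+D$, equations (2) and (6) and Markov's inequality show that
$$\operatorname{dist}(D,\mathcal H(Y))\le\|\Pi\|\Big(r^2+\frac{2K_0\kappa^2}{1-\delta}\Big)=:s$$
with probability at least $(1+\delta)/2$. By indistinguishability, the same event has probability at least $e^{-\varepsilon}(1-\delta)/2$ under $\theta$.

Average over $D$ uniformly in the ball of radius $r$ in $\mathcal W$. For each fixed $Y$, at most a fraction $C_qs/r$ of this ball lies within distance $s$ of the proper affine subspace $\mathcal H(Y)$. Hence
$$r\le C'(\kappa^2+r^2)\qquad\text{for all }0<r<\Delta(\theta),$$
with $C'$ independent of $r$ and $\kappa$. For small $\kappa$, this inequality fails at $r=2C'\kappa^2$. Thus $\Delta(\theta)\le2C'\kappa^2$.

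(b) Draw $y_0=\theta+\kappa z$ with $z$ standard Gaussian. Almost surely $y_0$ has rank $h$. The space $\mathcal W_0=\{U\in V:y_0^\top U\text{ is symmetric}\}$ then has dimension $q$ and contains $y_0$. Choose an orthonormal basis $b_1,\dots,b_q$ of $\mathcal W_0$ as a measurable function of $y_0$, and set $y_i=y_0+\kappa b_i$. Publish $Y_i=y_iR_i'$ for $0\le i\le q$, with fresh Haar matrices $R_i'$. This transcript is a post-processing of $y_0$, so it inherits the Gaussian mechanism's radius $\Omega(\kappa)$.

It remains to verify (6). The server privately chooses $R\in G$ minimizing $|\theta R-y_0|$. Stationarity says that $y_0^\top\theta R$ is symmetric. Therefore
$$\theta R-y_0=\kappa\sum_{i=1}^qw_ib_i,\qquad\sum_{i=1}^qw_i^2\le|z|^2,$$
where the inequality follows by comparing $R$ with the identity. Put $w_0=1-\sum_{i\ge1}w_i$, $x_i=y_iR^\top$ and $R_i=RR_i'$. The keys $R_i$ are Haar and are independent of each other and of $(x,w)$. Moreover, $Y_i=x_iR_i$ and $\sum_iw_ix_i=\theta$. Finally,
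$$\sum_i|w_i|\,|x_i-\theta|^2\le\kappa^2(1+2\sqrt q\,|z|)(1+|z|)^2,$$
whose expectation is a constant multiple of $\kappa^2$. For $m>m_2$, append copies of $x_0$ with weight zero and fresh keys. □
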